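# Escape from chaos at vanishing noise near the folds of random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Mean-field theory predicts that random recurrent networks with quenched baseline inputs have bistable phases, in which chaos coexists with a fixed point or with a second chaotic state. Does a finite network keep the branch on which it starts? We answer this question for the discrete-time Gaussian network near any nondegenerate fold at which a chaotic branch ends. Let the baseline variance be a small fixed distance Δ from the fold. Perturb the N neurons by Gaussian noise of amplitude ε → 0, with log(1/ε) = o(√N). We prove that, in a typical network, the lifetime of the branch lies between exp(cΔ^{3/2}N) and exp(CΔ^{3/2}N), with constants independent of the noise. The activation barrier therefore stays finite as the noise vanishes, and the noise-free network cannot confine the branch with a margin of order ε. In contrast, every stable branch with a negative mean-field Lyapunov exponent withstands perturbations of a fixed size forever. We also exhibit a double chaos phase in which one chaotic branch is permanent at some baseline variance and fragile near its fold.**

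Recurrent neural networks | Ergodicity breaking | Metastability

> **Significance Statement**
>
> A reservoir network can store a decision by settling on one of two coexisting activity states. Mean-field theory treats these states as equally permanent. We prove that they are not. Close to the boundary where it disappears, a chaotic state amplifies extremely weak noise into collective fluctuations that erase it. Its lifetime is exponential in the network size, with a rate that stays bounded as the noise is reduced to a stretched-exponentially small level. Stable fixed points have no such limit.

Ogawa, Fumarola and Mazzucato (1) used dynamical mean-field theory (2–4) to map the phases that a random recurrent network reaches when the statistics of its baseline input change. They found phases in which a chaotic branch coexists with a fixed point or with another chaotic branch. They interpreted this coexistence as ergodicity breaking, and built on it a mechanism for hysteresis and multi-tasking.

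Mean-field theory takes the network size to infinity at a fixed time. Ergodicity breaking concerns the opposite order of limits. Simulations of related networks show chaotic states that decay or switch after long times (5–7), but they cannot decide whether this persists at all sizes. The rigorous large deviation theory (8, 9) treats bounded times and initial conditions independent of the couplings. Its lower bounds average over networks, so they do not show that a rare transition ever occurs in one typical network.

Here we prove that the transition occurs near every nondegenerate chaotic fold, under noise that may be far smaller than any power of 1/N, and we determine the order of its barrier. The main step is a lower bound on the probability of a rare collective fluctuation at fixed couplings. It holds at the states that the network visits after exponentially many steps.

## Results

We use the network of ref. 1, with a weak dynamical noise:

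$$x_{t+1}=F(x_t)+\epsilon\xi_t,\qquad F(x)=J\phi(x)+b,\qquad \phi(x)=\tfrac12[1+\tanh(x-\theta_0)].\tag{1}$$

The variables $J_{ij}\sim\mathcal N(J_0/N,g^2/N)$, $b_i\sim\mathcal N(\mu,\sigma^2)$ and $\xi_{t,i}\sim\mathcal N(0,1)$ are independent, and $g,\sigma>0$. On $\mathbb R^N$ we write $\langle u,v\rangle=N^{-1}\sum_i u_iv_i$ and $|u|^2=\langle u,u\rangle$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

**Mean-field branches and their folds.** The order parameters of a state are $s(x)=(m,q)=(\langle\phi(x),\mathbf 1\rangle,|\phi(x)|^2)$. We write $s_t=(m_t,q_t)=s(x_t)$. The mean-field map is

$$\Psi_{\sigma^2}(m,q)=\big(\mathbb E\phi(X),\,\mathbb E\phi(X)^2\big),\qquad X\sim\mathcal N(\mu+J_0m,\ \sigma^2+g^2q).$$

A fixed point of $\Psi$ is *stable* if its Jacobian has spectral radius below one. Its mean-field Lyapunov exponent is $\frac12\log\chi$, where $\chi=g^2\,\mathbb E\phi'(X)^2$. As in ref. 1, we call it *chaotic* if $\chi>1$.

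A fixed point $s_*$ at $\sigma=\sigma_*>0$ is a *nondegenerate fold* if its Jacobian has eigenvalues $1$ and $\lambda_2\in(-1,1)$, and

$$u_L\cdot D^2\Psi(u_R,u_R)\neq0,\qquad u_L\cdot\partial_{\sigma^2}\Psi\ne0.$$

Here $u_L,u_R$ are the left and right eigenvectors for the eigenvalue 1. This is the usual saddle-node bifurcation. On one side of $\sigma_*$ there is a stable branch $s_\sigma$ that ends at $s_*$. We take $\sigma$ on that side and put $\Delta=|\sigma^2-\sigma_*^2|$.

The network is *prepared at* $s$ if $x_0$ is independent of the couplings, baselines and noise, and $s(x_0)\to s$ in probability.

**Chaotic branches decay before they reach their fold.** Our main result is the following.

**Theorem 1.** *Let $(s_*,\sigma_*)$ be a nondegenerate fold with $\chi>1$. There are an open disc $O$ centered at $s_*$ and constants $c,C>0$ such that the following holds for every sufficiently small fixed $\Delta>0$. Let $\epsilon=\epsilon_N>0$ satisfy*

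$$\epsilon\to0,\qquad \log(1/\epsilon)=o(\sqrt N).\tag{2}$$

*Prepare the network at $s_\sigma$, and let $\tau$ be the first time at which $s_t\notin O$. Then w.h.p.*

$$c\,\Delta^{3/2}\le\frac1N\log\tau\le C\,\Delta^{3/2}.\tag{3}$$

*Moreover, given $\eta>0$ and $k\in\mathbb N$, if $\Delta$ is small enough then w.h.p. $|s_{t+1}-\Psi_{\sigma^2}(s_t)|\le\eta$ for all $t\le\tau+k$.*

The last assertion identifies where the network goes. An *outgoing orbit* of the fold is a nonconstant two-sided orbit of $\Psi_{\sigma_*^2}$ that tends to $s_*$ in backward time. A set $A\subset\mathbb R^N$ is *trapping with margin* $\delta$ if it contains every point within distance $\delta$ of $F(A)$. Trapping is a property of the noise-free network.

**Corollary 1.** *In Theorem 1, suppose that all outgoing orbits converge to a point $s^\dagger$, and let $O^\dagger$ be a neighborhood of it. There is $k$ such that, for sufficiently small $\Delta$, w.h.p.:*

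*(a) $s_t\in O^\dagger$ for some $t\le\tau+k$;*

*(b) every trapping set with margin $2\epsilon$ that contains $x_0$ also contains a state with order parameters in $O^\dagger$.*

For example, no trapping set with margin $\exp(-N^{1/3})$ separates the chaotic branch from the other one, although mean-field theory finds both stable.

**Fixed-point branches are permanent.** Closeness to a fold does not by itself cause this fragility.

**Theorem 2.** *Let $s_*$ be a stable fixed point of $\Psi_{\sigma^2}$ with $\chi<1$, and prepare the network at $s_*$. For every neighborhood $O$ of $s_*$ there is $\epsilon_0>0$, independent of $N$, such that w.h.p. every sequence starting at $x_0$ with $|x_{t+1}-F(x_t)|\le\epsilon_0$ for all $t$ satisfies $s_t\in O$ for all $t$.*

Under the noise [2], such a branch therefore survives w.h.p. for at least $\exp(c'N/\epsilon^2)$ steps, for some $c'>0$. Its barrier diverges as the noise vanishes, while the barrier in [3] stays bounded.

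**Both behaviors occur in a double chaos phase.**

**Proposition 1.** *For a nonempty open set of $(J_0,g,\mu,\theta_0)$ there are $0<\sigma_1<\sigma_*$ with the following properties. For $\sigma\in[\sigma_1,\sigma_*)$ there are two stable branches, both chaotic. The upper one ends at $\sigma_*$ in a nondegenerate chaotic fold, whose outgoing orbits converge to the lower one. At $\sigma=\sigma_1$, w.h.p. networks prepared on the two branches lie in disjoint trapping sets with margin $g$.*

Along this branch, robust trapping is thus lost strictly inside the bistable phase. The mean-field map has no bifurcation on the branch to mark the change.

**Chaos supplies its own fluctuations.** The proof splits each recurrent input into a part predictable from the past and a fresh Gaussian part. When $\chi>1$, the variance of the fresh part grows from $\epsilon^2$ to order one in $O(\log(1/\epsilon))$ steps. A relative fluctuation of order $\Delta$ in this variance acts like moving the baseline variance past the fold. It costs $O(N\Delta^2)$ per step and must last $O(\Delta^{-1/2})$ steps, which suggests [3].

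The fresh part, however, comes from the couplings, which are drawn only once. We must show that the required fluctuation is available in the network actually drawn. We do this by weighting trajectories with a complex variance parameter. An upper bound on the second moment at complex values then forces a lower bound at real values (S5).

## Discussion

*Transient chaos.* Very long chaotic transients have long been proposed as an alternative to attractors in large systems (10). Stern, Sompolinsky and Abbott (5) measured exponential lifetimes in networks of bistable units. Mastrogiuseppe and Ostojic (6) observed switching between chaotic states. Pazó (11) analyzed a fold of chaotic mean-field solutions and noted that a finite network must lose its attractor by some other route. These studies are numerical or use mean-field arguments. We know of no earlier proof of a barrier that stays finite at vanishing noise for a chaotic branch of such a network.

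*Quenched and averaged fluctuations.* Van Meegen, Kühn and Helias (7) derived the disorder-averaged rate function and simulated fluctuation-induced transitions. Near a fold, this average includes networks that have no stable branch at all. Baselines whose empirical variance lies past the fold have probability $\exp(-O(\Delta^2)N)$, far above the escape rate in [3]. The exponent 3/2 is classical for activation by external noise near a saddle-node (12). What is new here is that it holds at fixed couplings, with a rate constant that stays bounded as the noise vanishes.

*Sources of the method.* We use Gaussian conditioning as in ref. 13. Lemma 1 is a standard uniform projection estimate (compare ref. 14). The recursion for the predictable activity resembles the mean-field equations of ref. 15. Running many replicas to remove the dependence of a starting point on the disorder parallels the treatment of auxiliary input in cryptography (16). Second moments at complex parameters were used to count zeros of partition functions in refs. 17 and 18.

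*Limitations.* We do not prove that a typical orbit escapes at $\epsilon=0$. For that system our conclusion is Corollary 1(b). We do not determine the sharp constant in [3], or the point along the branch where trapping is lost. We verify the fold hypotheses for the family in Proposition 1, and not for the particular parameters plotted in ref. 1.

## Materials and Methods

**Notation.** Write $J=gG+J_0\mathbf 1\mathbf 1^{\mathsf T}/N$, $b=\mu+\sigma\zeta$ and $r_t=\phi(x_t)$. For a fixed $e$ with $|e|=1$, the vector $Ge$ is standard Gaussian. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For diagonal $D$, $|D|$ is the norm of its diagonal. We write $\Pi_U$ for orthogonal projection, $\operatorname{emp}x$ for the empirical law of the coordinates, and $d_K$ for Kolmogorov distance.

The function $\Phi_v(h)=\mathbb E\phi(h+\sqrt vZ)$, with $Z$ standard normal, has bounded derivatives in $h$ and $v\ge0$. Unprimed constants $c,C$ do not depend on $N,\epsilon,\Delta$. All $o(\cdot)$ terms refer to $N\to\infty$ at fixed $\Delta$.

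**Gaussian queries.** A *query* $y$ reveals $Gy$. It may depend on $\zeta$, on earlier answers and on independent randomness.

**Lemma 1.** *Fix $d$ and $\eta\in(0,1)$, and make $o(N)$ queries. For large $N$, the following fails with probability at most $e^{-c_d\eta^2N}$. For all $y_1,\dots,y_d$ in the unit ball of their span, the empirical law of $(\zeta,Gy_1,\dots,Gy_d)$ is within Wasserstein-2 distance $\eta$ of the centered Gaussian law with covariance $1\oplus(\langle y_i,y_j\rangle)$.*

*Proof.* Orthonormalize the queries. Given the past, each new answer is standard Gaussian. After padding, $\zeta$ and the answers form an $N\times o(N)$ matrix $W$ with independent standard entries. The vectors in question are the columns of $WA$, where the columns of $A$ have Euclidean norm at most one.

For fixed $A$, the distance has mean $o(1)$, uniformly in $A$, and is $C_dN^{-1/2}$-Lipschitz in $W$. Apply Gaussian concentration on a net of $e^{o(N)}$ matrices $A$. Extend to all $A$ using that the largest singular value of $W$ is at most $3\sqrt N$, except with exponentially small probability. ∎

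**Overlap map.** Let $(s_*,\sigma_*)$ be the fixed point in either theorem. Put $M_*=\mu+J_0m_*$ and $C_*=\sigma_*^2+g^2q_*$. For $-\sigma_*^2/g^2\le w\le q_*$ define

$$f(w)=\mathbb E\phi(X)\phi(X'),\qquad X,X'\sim\mathcal N(M_*,C_*),\quad \operatorname{Cov}(X,X')=\sigma_*^2+g^2w,$$

with $X,X'$ jointly Gaussian. By its Hermite expansion, $f$ is positive, increasing and strictly convex there, with $f(q_*)=q_*$ and $f'(q_*)=\chi$. Extend it as a constant for $w>q_*$.

Let $\bar q>0$ be its smallest fixed point. Then $\bar q<q_*$ if $\chi>1$, and $\bar q=q_*$ if $\chi<1$. In both cases $\bar\chi=f'(\bar q)<1$. With $v_*=g^2(q_*-\bar q)$ and $H\sim\mathcal N(M_*,C_*-v_*)$,

$$\bar q=\mathbb E\Phi_{v_*}(H)^2,\qquad\bar\chi=g^2\,\mathbb E\Phi_{v_*}'(H)^2.$$

**Reference state.** For $\pi=(\lambda,M,\sigma,v)$ define

$$\mathcal T_\pi(a)=\Phi_v(\lambda\,Ga/|a|+M+\sigma\zeta),\qquad\pi_*=(g\sqrt{\bar q},M_*,\sigma_*,v_*).$$

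All parameters $\pi$ below lie in a fixed compact set. When $\|G\|\le3$ and $|\zeta|\le2$,

$$|\mathcal T_\pi(a)|\ge c,\qquad|\mathcal T_\pi(a)-\mathcal T_{\tilde\pi}(\tilde a)|\le C|\pi-\tilde\pi|+C|a-\tilde a|/|\tilde a|.\tag{4}$$

Iterate $\mathcal T_{\pi_*}$ from $\sqrt{\bar q}\,\mathbf 1$ for $\lceil\log N\rceil$ steps. Call the result $a_*$, and let $V_0$ be the span of all the iterates. Set

$$h_*=g\sqrt{\bar q}\,Ga_*/|a_*|+M_*+\sigma_*\zeta,\qquad D_*=\operatorname{diag}\big(g\Phi'_{v_*}(h_*)\big).$$

By Lemma 1, all iterates have squared norm $\bar q+o(1)$, and overlaps of consecutive iterates evolve by $f$ up to $o(1)$. Since $f$ contracts $[0,\bar q]$, w.h.p.

$$|a_*|^2=\bar q+o(1),\qquad|a_*-\Phi_{v_*}(h_*)|=o(1),\qquad|D_*|^2=\bar\chi+o(1).\tag{5}$$

Call this event $\mathcal G_0$. It is determined by $\mathcal F_0$, the information in $\zeta$ and $G|_{V_0}$. We write $w_t=\langle r_t,a_*\rangle$.

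## Supplementary Notes

### S1 Stability of the predictable activity

Call a diagonal matrix $D$ *$\delta$-admissible* if $0\le D\le g$ and $|D-D_*|\le\delta$. By Markov's inequality such a matrix has the form

$$D=D_*+E+O(\sqrt\delta)\ \text{ in operator norm},\tag{6}$$

where $E$ is diagonal, $\|E\|\le g$, and $E$ has at most $\delta N$ nonzero entries.

**Lemma 2.** *There are $\rho_0>0$ and $\theta<1$ such that w.h.p. the following holds for all sequences $a_{j+1}=\mathcal T_{\pi_j}(a_j)+p_{j+1}$ and $\tilde a_{j+1}=\mathcal T_{\pi_j}(\tilde a_j)+\tilde p_{j+1}$. If $a_j,\tilde a_j$ are within $\rho_0$ of $a_*$ and $\pi_j$ is within $\rho_0$ of $\pi_*$ for $0\le j<t$, then*

$$|a_t-\tilde a_t|\le C\theta^t|a_0-\tilde a_0|+C\sum_{j=1}^t\theta^{t-j}|p_j-\tilde p_j|.$$

*Proof.* Let $\Pi$ project orthogonally to $a_*$, and put $\mathcal L=D_*G\Pi$.

*Step 1: powers of $\mathcal L$.* Choose $\gamma>0$ and $\sqrt{\bar\chi}+3\gamma<\theta_1<\theta_2<1$. Let $G'$ have independent circular complex Gaussian entries of variance $1/N$. Put $X=\mathcal L+\gamma G'$ and $k=\lceil\log^2N\rceil$.

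For a coordinate vector $y$, construct $a_*$ and then query the real and imaginary parts of $\Pi X^jy$ for $j<k$. These queries are orthogonal to $a_*$. By Lemma 1, their answers are empirically almost independent of $h_*$. Together with $\|G'\|\le3$, this gives $|X^{j+1}y|\le\theta_1|X^jy|$ for $j<k$, except with exponentially small probability. A union bound over $y$ gives $\|X^k\|\le\sqrt N\theta_1^k$. By Markov's inequality, w.h.p. over $(G,\zeta)$ this bound fails with conditional probability at most $e^{-cN}$.

Fix such $(G,\zeta)$ with $\|G\|\le3$. For any complex matrix $B$, the density of $\gamma G'+B$ relative to $\gamma G'$ has second moment $\exp(2N\|B\|_F^2/\gamma^2)$. By Cauchy–Schwarz there is $b_0>0$ such that, if $\|B\|_F\le b_0$, the same bound holds for $(X+B)^k$ with exponentially small failure probability. Phase invariance gives $\mathbb E_{G'}(X+B)^k=(\mathcal L+B)^k$. Since $\mathbb E\|G'\|^{2k}\le C^{2k}$, we get $\|(\mathcal L+B)^k\|\le2\sqrt N\theta_1^k$.

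Thus every such $\mathcal L+B$ has spectral radius below $\theta_2$. A rank-one $B$ of norm $s_{\min}(z-\mathcal L)$ makes $z$ an eigenvalue. Hence $\|(z-\mathcal L)^{-1}\|\le1/b_0$ for $|z|\ge\theta_2$. Cauchy's formula gives $\|\mathcal L^j\|\le C\theta_2^j$ for all $j$.

*Step 2: small sets of neurons.* Fix $j$ and $\eta$. For a fixed unit vector $y$, Lemma 1 applies to the query $\Pi\mathcal L^jy$. Outside probability $e^{-c\eta^2N}$, the restriction of $G\Pi\mathcal L^jy$ to any $\delta N$ coordinates then has norm at most $2\eta(3g)^j$, provided $\delta$ is small. The unit spheres of all coordinate subspaces of dimension $\lfloor\delta N\rfloor$ have $\frac12$-nets of total size $\exp(O(\delta\log\frac1\delta)N)$. A union bound shows that w.h.p. all $\delta N\times\delta N$ submatrices of $G\Pi\mathcal L^j$ have norm as small as we wish, once $\delta$ is small.

*Step 3: products.* Taking secants gives $\mathcal T_\pi(a)-\mathcal T_\pi(\tilde a)=DGP(a-\tilde a)$. Here $D$ is $C\rho_0$-admissible, and $P$ is an averaged Jacobian of $a\mapsto\lambda a/(g|a|)$, so $\|P-\Pi\|\le C\rho_0$. By [6], $DGP=\mathcal L+EG\Pi+O(\sqrt{\rho_0})$.

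Expand a product of a fixed number $k$ of such matrices. The terms with at most one factor $E$ have total norm at most $Ck\theta_2^k$. Every other term contains a remainder $O(\sqrt{\rho_0})$ or a factor $EG\Pi\mathcal L^j\tilde E$, which is small by Step 2. Choose $k$ large and then $\rho_0$ small, so that every such product has norm at most $\frac12$. Variation of constants finishes the proof. ∎

Let $\operatorname{def}(a)$ be the Wasserstein-2 distance between the empirical law of $(\zeta,Ga_*,Ga)$ and its Gaussian counterpart in Lemma 1. It is 4-Lipschitz in $a$ when $\|G\|\le3$. For fixed $k$, Lemma 1, [4] and a finite net of parameters give, w.h.p.,

$$\sup_{\pi_1,\dots,\pi_k}\operatorname{def}\big(\mathcal T_{\pi_k}\circ\dots\circ\mathcal T_{\pi_1}(a_*)\big)=o(1).\tag{7}$$

Hence [7] holds for all $k\le k_N$ if $k_N\to\infty$ slowly enough. Let $\mathcal G$ be the high-probability event on which [5], [7], Lemma 2, $\|G\|\le3$ and $|\zeta|\le2$ all hold.

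**Lemma 3.** *There is $\rho_1\in(0,\rho_0)$ such that the following holds on $\mathcal G$ for $k\le k_N/2$. Let $a_{j+1}=\mathcal T_{\pi_j}(a_j)+p_{j+1}$. If $|a_j-a_*|\le\rho_0$ and $|\pi_j-\pi_*|\le\rho_1$ for $t-k\le j<t$, then*

$$\operatorname{def}(a_t)\le C\theta^k+C\sum_{t-k<j\le t}\theta^{t-j}|p_j|+o(1).$$

*The corresponding bound holds for any fixed number of further steps without further hypotheses, with $C$ depending on that number.*

*Proof.* Start $\tilde a$ at $a_*$ at time $t-k$, and evolve it by the maps $\mathcal T_{\pi_j}$ without errors. The constant sequence $a_*$ satisfies the same recursion with errors $O(\rho_1)+o(1)$. For small $\rho_1$, Lemma 2 therefore shows inductively that $\tilde a$ stays within $\rho_0$ of $a_*$. Now compare $a$ with $\tilde a$ by Lemma 2, and use [7]. For the further steps use [4]. ∎

**Proof of Theorem 2.** Here $v_*=0$. Every sequence in the theorem satisfies $r_{t+1}=\mathcal T_{\pi_t}(r_t)+p_{t+1}$, with $\pi_t=(g\sqrt{q_t},\mu+J_0m_t,\sigma,0)$ and $|p_t|\le\epsilon_0$. Choose a norm in which $\Psi$ contracts a ball $O'\subset O$ of small radius $\delta$ around $s_*$.

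By Lemma 1, at bounded times the unperturbed orbit has $s_t=s_*+o(1)$ and $w_{t+1}=f(w_t)+o(1)$. Since $f$ contracts $[0,q_*]$, it has $|r_{t_0}-a_*|\le\delta$ at some bounded time $t_0$. Fix $k$. For small $\epsilon_0$, every perturbed orbit has $|r_{t_0}-a_*|\le2\delta$, and $s_t\in O'$ up to time $t_0+k$.

As long as $s_t$ stays in $O'$, comparison with the constant sequence in Lemma 2 gives $|r_t-a_*|\le C(\delta+\epsilon_0)<\rho_0$ for $t\ge t_0$. For $t\ge t_0+k$, Lemma 3 then gives $|s_{t+1}-\Psi(s_t)|\le C(\theta^k+\epsilon_0)+o(1)$. With $k$ large and then $\epsilon_0$ small, this keeps $s_{t+1}$ in $O'$. Induction completes the proof. ∎

### S2 The mean-field map near a fold

In S2–S5 we assume the hypotheses of Theorem 1.

**Lemma 4.** *There are a disc $O_1$ around $s_*$ and constants $c_1,C_1$ such that the following hold for small $\Delta$, with $\ell=\lceil C_1\Delta^{-1/2}\rceil$.*

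*(a) Let $s_{j+1}=\Psi_{\sigma^2}(s_j)+e_j$ and $|s_0-s_\sigma|\le c_1\sqrt\Delta$. If the sum of $|e_j|$ over any $\ell$ or fewer consecutive times before $t$ is at most $c_1\sqrt\Delta$, then $|s_t-s_*|\le C\sqrt\Delta$.*

*(b) Let $s_{j+1}=\Psi_{\varsigma_j}(s_j)+e_j$, where $|e_j|\le c_1\Delta$ and $\varsigma_j$ lies past $\sigma_*^2$ by an amount in $[\Delta,7\Delta]$. Then $s_0,\dots,s_\ell$ cannot all lie in $O_1$.*

*Proof.* Use linear coordinates $(y,y')$ centered at $s_*$ that diagonalize the Jacobian. Let $\delta$ be the offset of the variance, counted positive past the fold. Choose the sign of $y$ so that the coefficients of $y^2$ and $\delta$ in its update are positive.

For (a), $s_\sigma$ has $y\asymp-\sqrt\Delta$ and $y'=O(\Delta)$. Its Jacobian has eigenvalues $1-\Theta(\sqrt\Delta)$ and $\lambda_2+O(\sqrt\Delta)$. In its eigenbasis, which is uniformly well conditioned, $\Psi$ contracts by $1-c\sqrt\Delta$ on a ball of radius $c\sqrt\Delta$. Summing the errors in blocks of length $\ell$ bounds the displacement by $Cc_1\sqrt\Delta$. This lies inside the ball when $c_1$ is small.

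For (b), put $V=y-Ay'^2$. The increment of $y$ is at least $cy^2+c\delta-Cy'^2$. The new value of $y'^2$ is at most $(1-c)y'^2+C(|s-s_*|^4+\delta^2)$. Taking $A$ large and $O_1$ small gives

$$V(\Psi(s))-V(s)\ge c\,(|s-s_*|^2+\delta)\qquad(s\in\overline{O_1},\ \delta\ge0\text{ small}).\tag{8}$$

So $V$ increases by at least $c(V^2+\Delta)$ per step. It spends $O(\Delta^{-1/2})$ steps with $|V|\le\sqrt\Delta$, and $O(1+2^{-i}\Delta^{-1/2})$ steps with $|V|\asymp2^i\sqrt\Delta$. Summing over the $O(\log\frac1\Delta)$ scales proves (b). ∎

### S3 Replicas and fresh inputs

Put $K=\log(1/\epsilon)$ and $n=\lceil\sqrt N\rceil$. We run $n$ or $2n$ replicas of [1] from a fixed state $x$, with the same $(G,\zeta)$ and independent noises, for $T=O(K)$ steps. By [2], $K=o(n)$ and $nT=o(N)$. All estimates are uniform in $x$.

**The decomposition.** Reveal $\mathcal F_0$. Then advance the replicas in rounds $t=0,1,\dots$, one replica after another within each round. We usually omit the replica index $\alpha$.

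A replica's move in round $t\ge1$ begins by querying its prediction $\hat r_t$, defined below. Let $U_t$ be the span of $V_0$ and all queries made so far by all replicas. Set

$$a_t=\Pi_{U_t}r_t,\quad u_t=r_t-a_t,\quad h_t=gGa_t+J_0m_t+b,\quad v_t=g^2|u_t|^2+\epsilon^2.$$

Now query $u_t$ and reveal $\xi_t$. Then

$$x_{t+1}=h_t+\sqrt{v_t}\,z_t,\qquad z_t=(gGu_t+\epsilon\xi_t)/\sqrt{v_t}.$$

Given the past, $z_t$ is standard Gaussian. The vectors $u_t^\alpha$ are pairwise orthogonal.

**Tilting.** Define $\beta$ by $\beta/(1-\beta)=4(\sigma_*^2-\sigma^2)/v_*$, so that $|\beta|\asymp\Delta$. Let

$$L_\omega(z)=(1-\omega)^{N/2}\exp(\omega N|z|^2/2).$$

Before each move choose $\beta_t\in\{0,\beta\}$ as a function of the past, and put $\kappa_t=1/(1-\beta_t)$. The product of all factors $L_{\beta_t}(z_t)$ is the density of a probability measure $Q$. Under $Q$, $z_t$ has conditional law $\mathcal N(0,\kappa_tI)$. Define

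$$\hat r_{t+1}=\Phi_{\kappa_tv_t}(h_t),\qquad p_{t+1}=\Pi_{U_{t+1}}(r_{t+1}-\hat r_{t+1}).$$

Since $\hat r_{t+1}\in U_{t+1}$, we have the exact recursion

$$a_{t+1}=\mathcal T_{\pi_t}(a_t)+p_{t+1},\qquad\pi_t=(g|a_t|,\ \mu+J_0m_t,\ \sigma,\ \kappa_tv_t).\tag{9}$$

The space $U^\alpha_{t+1}$ is known before $z_t^\alpha$ is revealed. Indeed, it is spanned by $V_0$, the rates and predictions up to time $t$, those at time $t+1$ of the replicas before $\alpha$, and $\hat r^\alpha_{t+1}$.

**Errors.** Let $\mathcal E_{t+1}$ be the largest of the following three quantities, capped at 1:

$$\frac{|p_{t+1}|}{\sqrt{v_t}},\qquad\frac{\big|\,|r_{t+1}-\hat r_{t+1}|^2-\mathbb E_Q[\,|r_{t+1}-\hat r_{t+1}|^2\mid\text{past}]\,\big|}{v_t},\qquad d_K\big(\operatorname{emp}x_{t+1},\ (\operatorname{emp}h_t)*\mathcal N(0,\kappa_tv_t)\big).$$

Given the past, the first is $N^{-1/2}$-Lipschitz in the coordinates of $z_t$ and has mean square at most $C\dim U_{t+1}/N$. The second is controlled by Bernstein's inequality. The third has mean $O(N^{-1/2})$ by symmetrization, and has bounded differences $1/N$. Hence, with $\iota=C\sqrt{nT/N}=o(1)$,

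$$Q(\mathcal E_{t+1}>\iota+y\mid\text{past})\le Ce^{-cNy^2}.$$

Define the *action* of a replica as $\mathcal A=\sum_t(\mathcal E_t-\iota)_+^2$. Iterated conditioning gives $c_2\in(0,1)$ with

$$\mathbb E_Q\Big[\exp\Big(c_2N\sum_\alpha\mathcal A^\alpha\Big)\,\Big|\,\mathcal F_0\Big]\le C^{nT}=e^{o(N)}.\tag{10}$$

**Amplification of the noise.** For a small $\eta_0$ and a disc $O\subset O_1$, define

$$R=\{x:\ s(x)\in O,\ \ d_K(\operatorname{emp}x,\mathcal N(M_*,C_*))\le\eta_0,\ \ |\langle\phi(x),a_*\rangle-\bar q|\le\eta_0\}.$$

A replica is *alive through* $t$ if $x_1,\dots,x_t\in R$. It is *regular through* $t$ if, in addition, $\mathcal E_1,\dots,\mathcal E_t\le\eta_0$. Since $\phi$ and $\phi^2$ are monotone with range $(0,1)$, states in $R$ have $|m-m_*|,|q-q_*|\le\eta_0$.

**Lemma 5.** *Given $\rho>0$, there is $T_0=\lceil C_0K\rceil$ such that the following holds on $\mathcal G_0$ when $\eta_0$ and $\Delta$ are small. A replica that is regular through $t\ge T_0$ has $|a_t-a_*|+|\pi_t-\pi_*|\le\rho$.*

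*Proof.* Put $\Lambda(\nu,v)=g^2v^{-1}\int\operatorname{Var}\phi(h+\sqrt vZ)\,\nu(dh)$. The integrand, including the factor $v^{-1}$, extends to a bounded continuous function on $\mathbb R\times[0,C_*]$. Suppose $\nu_i*\mathcal N(0,v_i)\to\mathcal N(M_*,C_*)$ and $v_i\to v$. Characteristic functions show that $\nu_i\to\mathcal N(M_*,C_*-v)$. Therefore

$$\Lambda(\nu_i,v_i)\to\Lambda_*(v):=\frac{f(q_*)-f(q_*-v/g^2)}{v/g^2}.$$

The function $\Lambda_*$ is strictly decreasing, with $\Lambda_*(0)=\chi$ and $\Lambda_*(v_*)=1$. The function $v\Lambda_*(v)$ is increasing.

Let $1\le j<t$. Then $\kappa_jv_j\le\kappa_j(g^2q_j+\epsilon^2)\le C_*$, and $v_{j+1}\ge g^2(|r_{j+1}-\hat r_{j+1}|^2-|p_{j+1}|^2)$. Regularity and the convergence above give

$$v_{j+1}\ge v_j\,(\Lambda_*(v_j)-\eta'),$$

where $\eta'\to0$ as $\eta_0,\Delta\to0$.

Fix $0<v^\flat<v_*$. For small $\eta'$ we get $v_{j+1}\ge\min(\lambda v_j,v^\flat)$ with a constant $\lambda>1$. Since $v_1\ge\epsilon^2$, it follows that $v_t\ge v^\flat$ for $t\ge C_0K$. Finally, $|a_t|^2=q_t-(v_t-\epsilon^2)/g^2$ and $\langle a_t,a_*\rangle=w_t$. Thus

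$$|a_t-a_*|^2\le3\eta_0+(v_*-v^\flat)/g^2+o(1).$$

Take $v^\flat$ close to $v_*$. The bound on $\pi_t$ follows from the same identity for $|a_t|^2$. ∎

Fix $\rho\le\rho_1$ so small that Lemma 5 gives $v_t\in[v_*/2,2v_*]$ and that Step 2 of Lemma 8 below applies. Then fix $\eta_0\le\rho$, small enough also that $f$ contracts $[\bar q-\eta_0,\bar q+\eta_0]$. Put $T_1=2T_0$ and

$$\varsigma_t=\sigma^2+(\kappa_t-1)v_t,\qquad\bar{\mathcal E}_t=\sum_{j=1}^{t+1}\theta^{t+1-j}\mathcal E_j.$$

**Lemma 6.** *On $\mathcal G$, a replica that is regular through $t\ge T_1$ satisfies*

$$|s_{t+1}-\Psi_{\varsigma_t}(s_t)|\le C\bar{\mathcal E}_t+o(1),\tag{11}$$

$$d_K(\operatorname{emp}x_{t+1},\mathcal N(M_*,C_*))+|w_{t+1}-f(w_t)|\le C(\bar{\mathcal E}_t+|s_t-s_*|+\Delta)+o(1).\tag{12}$$

*Inequality [11] also holds for any fixed number of further steps, with $C$ depending on that number.*

*Proof.* Apply Lemmas 5 and 3 to [9], with a window whose length tends to infinity. This gives $\operatorname{def}(a_t)\le C\bar{\mathcal E}_t+o(1)$. Up to that error, $h_t$ has empirical law $\mathcal N(\mu+J_0m_t,\sigma^2+g^2|a_t|^2)$. Adding the variance $\kappa_tv_t$ gives total variance $\varsigma_t+g^2q_t+\epsilon^2$. The third component of $\mathcal E_{t+1}$ now yields [11], including the further steps. It also yields the first part of [12], because smoothing by a variance bounded below converts Wasserstein distance to Kolmogorov distance.

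Next, [5] gives $w_{t+1}=\langle\hat r_{t+1},\Phi_{v_*}(h_*)\rangle+O(\mathcal E_{t+1})+o(1)$. This is the average of a Lipschitz function of $(\zeta,Ga_*,Ga_t)$. Its Gaussian value is $\mathbb E\phi(X)\phi(X')$, where $X$ has the law just found, $X'\sim\mathcal N(M_*,C_*)$, and the covariance is $\sigma\sigma_*+g^2w_t+o(1)$. Such expectations are Lipschitz in the mean and covariance, which proves the rest of [12]. ∎

Using [12], fix $O$ and $\eta_1\le\eta_0$ so small that, on $\mathcal G$ and for small $\Delta$:

> $(\ast)$ If a replica is alive through $t\ge T_1$, has $\mathcal E_1,\dots,\mathcal E_{t+1}\le\eta_1$, and has $s_{t+1}\in O$, then $x_{t+1}\in R$.

### S4 Lower bound on the lifetime

Let $P_x$ be the law of [1] started at $x$, with $(G,\zeta)$ fixed. Call a random set $\mathcal B(G,\zeta)\subset\mathbb R^N$ *negligible* if $\sup_x\mathbb P(\mathcal G,\ x\in\mathcal B)\le e^{-c'nN}$ for some $c'>0$.

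**Lemma 7.** *W.h.p. the trajectory avoids a given negligible set at all times $1\le t\le e^N$.*

*Proof.* On $\mathcal G$ we have $|F(x)|\le C$ for all $x$. Given $(G,\zeta)$ and the past, the density of $x_t$ is therefore at most $(C/\epsilon)^N$ times the standard Gaussian density. By Fubini, the probability of a visit on $\mathcal G$ is at most $e^N(C/\epsilon)^Ne^{-c'nN}$. This tends to zero because $K=o(n)$. ∎

Take all $\beta_t=0$ and $T=T_1+\ell+k+2$, with $k$ as in Theorem 1. Suppose that, on $\mathcal G$, an event $A$ for trajectories of length $T$ forces any replica realizing it to have action at least $a\in(0,1]$. Applying [10] to $n$ replicas gives

$$\mathbb E[1_{\mathcal G}P_x(A)^n]\le e^{-c_2anN+o(N)}.$$

So $\{x:P_x(A)>e^{-c_2aN/2}\}$ is negligible. By Lemma 7 and the Markov property, w.h.p. no segment of the true trajectory starting at a time in $[1,e^{c_2aN/4}]$ realizes $A$.

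Put $e_t=s_{t+1}-\Psi_{\sigma^2}(s_t)$. We apply this to three events.

1. The segment is alive through $T_1$, has $s_{T_1+1}\in O$, and has $x_{T_1+1}\notin R$. By $(\ast)$, its action is at least $\eta_1^2/2$.
2. It is alive through $T_1$, and $|e_t|>\eta$ for some $T_1\le t\le T_1+k+1$. By Lemma 6, its action is bounded below by a positive constant depending on $\eta,k$ but not on $\Delta$.
3. It is alive through $T_1+\ell-1$, and $\sum_{t=T_1}^{T_1+\ell-1}|e_t|>c_1\sqrt\Delta$. If it is not regular, its action is at least $\eta_0^2/2$. Otherwise [11], Cauchy–Schwarz and Young's convolution inequality bound the sum by $C\sqrt{\ell\mathcal A}+o(1)$. In both cases $\mathcal A\ge c\Delta^{3/2}$.

It remains to start the induction. Lemma 1 applies directly to the first $3T$ steps of the prepared trajectory, together with the queries in $V_0$. It gives $|e_t|=o(1)$, so $|s_t-s_*|\le C\sqrt\Delta$ by Lemma 4(a). It also gives

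$$d_K(\operatorname{emp}x_{t+1},\mathcal N(M_*,C_*))+|w_{t+1}-f(w_t)|\le C\sqrt\Delta+o(1).$$

We have $0\le w_t\le\sqrt{q_t}\,|a_*|$, which stays below $q_*$ by a fixed amount. On that range the iterates of $f$ converge uniformly to $\bar q$. Hence, for small $\Delta$, there is a bounded $t_0$ such that w.h.p. $x_t\in R$ for $t_0\le t\le3T$.

Excluding event 1 now gives $c_0>0$, independent of $\Delta$, such that w.h.p.

$$x_t\in R\qquad\text{for all }t_0\le t<\min(\tau,e^{c_0N}).\tag{13}$$

Excluding event 3 and applying Lemma 4(a) gives the lower bound in [3]. Excluding event 2 gives the last assertion of Theorem 1, once the upper bound in [3] is known.

### S5 Upper bound on the lifetime

Run $n$ replicas. In the rounds $T_1\le t<T_1+\ell$, take $\beta_t=\beta$ for each replica alive through $t$. Take $\beta_t=0$ in all other moves.

For a round $j$ in this range and a small complex $\omega$, define $Y_j(\omega)$ as follows. Multiply the factors $L_{\beta_t}(z_t)$ over all replicas and all rounds $t\le j$, using $\omega$ in place of $\beta$ in round $j$. Then take the expectation $\mathbb E_\xi$ over the noise only.

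The vectors $z_t$ for $t\le j$ do not depend on $\omega$, and $|z_t|^2\le\|G\|^2+|\xi_t|^2$. Hence $Y_j$ is analytic for $|\omega|<\frac12$, and

$$Y_{T_1}(0)=1,\qquad Y_{j+1}(0)=Y_j(\beta).\tag{14}$$

**Lemma 8.** *For small $\Delta$, on $\mathcal G_0$ we have $\mathbb E[\,|Y_j(\omega)|^2\mid\mathcal F_0]\le e^{o(nN)}$, uniformly for $|\omega|\le4|\beta|$.*

*Proof.* All expectations are conditional on $\mathcal F_0$. Write $|Y_j|^2$ as a noise average over two groups of $n$ replicas, with parameters $\omega$ and $\bar\omega$. Mark with primes the quantities of S3 computed within each group separately. The weights use the vectors $z'_t$.

Also run the decomposition jointly on all $2n$ replicas, without primes, querying $\hat r_t'$ together with $\hat r_t$. These extra queries are determined at the same times as the $\hat r_t$, so [10] still holds, and $U_t'\subset U_t$. Let $Q$ be the joint tilted measure for the rounds before $j$. Actions count the errors $\mathcal E_1,\dots,\mathcal E_j$.

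Put

$$\delta_t=a_t-a'_t=u'_t-u_t=(I-\Pi_{U'_t})a_t,\qquad d_t=g\delta_t/\sqrt{v'_t}.$$

Then $\delta_t\in U_t\ominus V_0$, $|d_t|\le1$, and

$$h_t-h_t'=gG\delta_t,\qquad v_t'=v_t+g^2|\delta_t|^2,\qquad z'_t=\sqrt{1-|d_t|^2}\,z_t+Gd_t.\tag{15}$$

Let $S$ be the sum of $|d_t^\alpha|^2$ over all weighted moves, including those in round $j$.

*Step 1: atypical directions of $G$.* Let $U_-$ be the span of the queries made before round $j$. Under $Q$, each orthonormalized query in $U_-\ominus V_0$ has a conditionally Gaussian answer with a predictable variance $1+O(\Delta)$. After rescaling and padding, these answers form a standard Gaussian $N\times o(N)$ matrix $W$, independent of $\mathcal F_0$.

Fix $\theta_3\in(\sqrt{\bar\chi},1)$. By the standard Gaussian norm bound, w.h.p. $|Wy|\le2$ and $|D_*Wy|\le|D_*|+o(1)$ for all Euclidean unit vectors $y$. The proof of Lemma 1 also shows that $Wy$ has uniformly small norm on small sets of coordinates. By [6], there is $\rho_2>0$ such that, with probability at least $\frac12$, we have $|Wy|\le2$ and $|DWy|\le\theta_3$ for all these $y$ and all $\rho_2$-admissible $D$.

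Apply Gaussian concentration to the Frobenius distance from this set of matrices, and undo the rescaling. We obtain $\theta_4<1$ and a random linear map $B$, zero on the orthogonal complement of $U_-\ominus V_0$, such that

$$\mathbb E_Q\,e^{N\|B\|_F^2/16}\le2,\qquad|Gy|\le3|y|+|By|,\qquad|DGy|\le\theta_4|y|+g|By|\tag{16}$$

for all $y\in U_-\ominus V_0$ and all $\rho_2$-admissible $D$.

The $u_t^\alpha$ are pairwise orthogonal, and so are the $u_t'^\alpha$ within each group. All have norm at most one, also after multiplication by $g/\sqrt{v_t'}$. Therefore

$$\sum_{t,\alpha}|B\delta_t^\alpha|^2\le6\|B\|_F^2,\qquad\sum_{t,\alpha}|Bd_t^\alpha|^2\le6\|B\|_F^2.\tag{17}$$

*Step 2: the two decompositions nearly agree.* Consider a replica that is regular through $t\le j$ in the joint decomposition. Since $a_*\in U_i'$, Lemma 5 gives $|\delta_i|\le|a_i-a_*|\le\rho$ for $T_0\le i\le t$. For $T_0\le i<t$, [15] gives

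$$\delta_{i+1}=(I-\Pi_{U'_{i+1}})(\hat r_{i+1}-\hat r'_{i+1}+p_{i+1}),\qquad\hat r_{i+1}-\hat r'_{i+1}=DG\delta_i+O(|\delta_i|^2).$$

Here $D$ holds the secant slopes of $g\Phi_{\kappa_iv_i}$ between $h_i'$ and $h_i$.

Suppose $|B\delta_i|\le\rho$. Then $|h_i-h_i'|\le C\rho$ by [16]. Since $|\phi''|\le2\phi'$, we have $|\Phi_v'(h)-\Phi_v'(\tilde h)|\le2|\Phi_v(h)-\Phi_v(\tilde h)|$. Together with $|\hat r_{i+1}-a_*|\le C\rho$ and [5], this shows that $D$ is $C\rho$-admissible. For small $\rho$, [16] then gives $\theta_5<1$ with

$$|\delta_{i+1}|\le\theta_5|\delta_i|+C|B\delta_i|+C\mathcal E_{i+1}.$$

If $|B\delta_i|>\rho$, the same inequality holds because $|\delta_{i+1}|\le\rho$.

Iterate from $T_0$, noting that $T_1-T_0\to\infty$ and that $|d_t|\le C|\delta_t|$ because $v_t\ge v_*/2$. Then use Young's inequality and [17]. The weighted moves at which a replica is not regular contribute at most $\ell\le C\ell\mathcal A$ for that replica. Altogether,

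$$S\le C\ell\sum_\alpha\mathcal A^\alpha+C\|B\|_F^2+o(n).\tag{18}$$

*Step 3: the complex round.* Condition on everything revealed before round $j$. This determines the vectors $u_j^\alpha,u_j'^\alpha,d_j^\alpha$ and the set of living replicas. Over these replicas, the vectors $(z'^\alpha_{j,i})_\alpha$ for $i=1,\dots,N$ are independent Gaussians with a common covariance $\Sigma$. Their means are the coordinates of $\nu^\alpha=G\Pi_{U_-}d_j^\alpha$. By [16] and [17],

$$\sum_\alpha|\nu^\alpha|^2\le C(S+\|B\|_F^2).$$

Let $\mathbf e_\alpha$ be orthonormal vectors representing the noises. Then $\Sigma$ is the Gram matrix of

$$\big(g(I-\Pi_{U_-})u_j'^\alpha,\ \epsilon\mathbf e_\alpha\big)\big/\sqrt{v_j'^\alpha}.$$

These are projections of two orthonormal families, so $\|\Sigma\|\le2$. They differ by $(I-\Pi_{U_-})d_j^\alpha$ from the pairwise orthogonal vectors $(gu_j^\alpha,\epsilon\mathbf e_\alpha)/\sqrt{v_j'^\alpha}$, whose squared norms are $1-|d_j^\alpha|^2$. Consequently $\|\Sigma-I\|_F^2\le CS$. Also $\Sigma_{\alpha\alpha}=1-|\Pi_{U_-}d_j^\alpha|^2$, so $\sum_\alpha|\Sigma_{\alpha\alpha}-1|\le S$.

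Let $\Omega$ be diagonal, with entry $\omega$ or $\bar\omega$ according to the group. The conditional expectation of the weights in round $j$ is

$$\det\big(I-(I-\Omega)^{-1}\Omega(\Sigma-I)\big)^{-N/2}\exp\Big(\tfrac12\sum_i\nu_i^{\mathsf T}(I-\Omega\Sigma)^{-1}\Omega\,\nu_i\Big).$$

We have $|\log\det(I-A)|\le|\operatorname{tr}A|+\|A\|_F^2$ when $\|A\|\le\frac12$. So this expectation has modulus at most $\exp(C|\beta|N(S+\|B\|_F^2))$.

*Step 4: the real rounds.* Changing measure to $Q$ leaves a ratio $L_\beta(z_t')/L_\beta(z_t)$ for each weighted move before round $j$. The vectors $d_t$ and $Gd_t$ are known before $z_t$ is drawn. By [15] and a Gaussian integral, the conditional $Q$-expectation of the squared ratio is at most $\exp(C|\beta|N(|d_t|^2+|Gd_t|^2))$.

The product of the squared ratios divided by these bounds is therefore a supermartingale. Cauchy–Schwarz, Step 3, [16] and [17] give

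$$\big(\mathbb E|Y_j(\omega)|^2\big)^2\le\mathbb E_Q\exp\big(C|\beta|N(S+\|B\|_F^2)\big).$$

Insert [18]. Since $|\beta|\ell=O(\sqrt\Delta)$, one more application of Cauchy–Schwarz, with [10] and [16], bounds the right side by $e^{o(nN)}$ for small $\Delta$. ∎

Let $L$ be the product of the real weights over all $\ell$ rounds, so that $\mathbb E_\xi L=Y_{T_1+\ell-1}(\beta)$.

**Lemma 9.** *For every $\gamma>0$, the set of starting states for which $\mathbb E_\xi L<e^{-\gamma nN}$ is negligible.*

*Proof.* Put $\psi_j=(nN)^{-1}\log|Y_j|$, and fix $\eta>0$. Cauchy's formula bounds $\sup_{|\omega|\le3|\beta|}|Y_j|^2$ by a constant times the mean of $|Y_j|^2$ on the circle of radius $4|\beta|$. By Lemma 8 and Markov's inequality, outside a negligible set we have $\psi_j\le\eta$ on the smaller disc for all $j$.

Suppose $\psi_j(0)\ge-\eta'$ with $\eta'\ge\eta$. Fix $\delta\in(0,\frac12)$, and slit the disc along the segment from $\beta$ to $(1+\delta)\beta$. The slit has positive harmonic measure from 0, depending only on $\delta$. The two-constants theorem (19) bounds the subharmonic function $\psi_j$ at 0 by the average of its suprema on the slit and on the circle, weighted by harmonic measure. Hence some $\beta'$ on the slit has $\psi_j(\beta')\ge-C_\delta\eta'$.

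For real $\omega$, the weight of each trajectory becomes log-convex after multiplication by $e^{nN\omega^2}$. Averages of log-convex functions are log-convex, so $\psi_j(\omega)+\omega^2$ is convex. Therefore

$$\psi_j(\beta)\ge2\psi_j(\beta')-\psi_j(2\beta'-\beta)-2(\beta'-\beta)^2\ge-(2C_\delta+1)\eta'-2\delta^2.$$

This bound can be made as close to zero as we wish, by choosing $\delta$ and then $\eta'$. By [14] we may iterate it over the $\ell$ rounds. Since $\ell$ does not depend on $N$, a sufficiently small $\eta$ proves the lemma. ∎

**Completion of the proof of Theorem 1.** Let $\mathcal H$ be the event that more than $n/2$ replicas are alive through $T_1+\ell$. On $\mathcal G$, each such replica has action at least $c\Delta^2$, for a small constant $c$. Otherwise it is regular, and Lemma 5 places each $\varsigma_t$ past the fold by an amount in $[\Delta,7\Delta]$. Then [11] contradicts Lemma 4(b).

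By [10], there is $c_3>0$ with

$$\mathbb E[1_{\mathcal G}\,\mathbb E_\xi(L1_{\mathcal H})]=Q(\mathcal G\cap\mathcal H)\le e^{-3c_3\Delta^2nN}.$$

Each weight has conditional second moment $[(1-\beta)^2/(1-2\beta)]^{N/2}\le e^{\beta^2N}$, so $\mathbb EL^2\le e^{\beta^2\ell nN}$. By Markov's inequality and Lemma 9, outside a negligible set of $x$,

$$\mathbb E_\xi L\ge e^{-c_3\Delta^2nN},\qquad\mathbb E_\xi(L1_{\mathcal H})\le e^{-2c_3\Delta^2nN},\qquad\mathbb E_\xi L^2\le e^{2\beta^2\ell nN}.$$

Since $\beta^2\ell=O(\Delta^{3/2})$, Cauchy–Schwarz gives

$$P_x^{\otimes n}(\mathcal H^c)\ge\frac{(\mathbb E_\xi L1_{\mathcal H^c})^2}{\mathbb E_\xi L^2}\ge e^{-C\Delta^{3/2}nN}.$$

Let $p(x)$ be the $P_x$-probability of not being alive through $T_1+\ell$. The left side is at most $2^np(x)^{n/2}$. Hence, outside a negligible set,

$$p(x)\ge p_0:=\tfrac14e^{-2C\Delta^{3/2}N}.$$

Divide the true trajectory after $t_0$ into blocks of length $T$. By Lemma 7 and the Markov property, w.h.p. it leaves $R$ within $\lceil N/p_0\rceil$ blocks. For small $\Delta$ this happens before time $e^{c_0N}$. By [13], it cannot happen before $\tau$. This proves the upper bound in [3] and completes the proof of Theorem 1. ∎

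### S6 The destination, and the double chaos phase

**Proof of Corollary 1.** Let $\mathcal K$ be the compact set of points of $[0,1]^2\setminus O$ that have a backward $\Psi_{\sigma_*^2}$-orbit in $\overline O$. By [8] with $\delta=0$, such a backward orbit converges to $s_*$. So every point of $\mathcal K$ lies on an outgoing orbit and eventually enters the interior of $O^\dagger$. By compactness there is $k$ such that every sufficiently accurate approximate orbit starting near $\mathcal K$ enters $O^\dagger$ within $k$ steps.

In Theorem 1, $\tau\to\infty$, and the one-step errors are at most $\eta$ up to time $\tau+k$. By compactness again, $s_\tau$ is as close to $\mathcal K$ as we wish when $\eta$ and $\Delta$ are small. This proves (a).

W.h.p. $|\xi_t|\le2$ for all $t\le e^{N/2}$. Until that time, the noisy trajectory stays in every trapping set with margin $2\epsilon$ that contains $x_0$. Thus (b) follows from (a). ∎

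**Proof of Proposition 1.** Put $\mu-\theta_0=-\frac34J_0$, $g=\gamma J_0$ and $\sigma=\hat\sigma J_0$. Let $\mathsf N$ be the standard normal distribution function. As $\gamma\to0$ and $J_0\to\infty$, the map $\Psi$ converges to

$$(m,q)\mapsto(\psi(m),\psi(m)),\qquad\psi(m)=\mathsf N\big((m-\tfrac34)/\hat\sigma\big).$$

The convergence holds in $C^3$, uniformly for $(m,q)\in[0,1]^2$ and $\hat\sigma$ in compact subsets of $(0,\infty)$.

Fixed points of $\psi$ correspond to solutions of $\mathsf N(y)=\frac34+\hat\sigma y$. By convexity of $\mathsf N$ on $y<0$, there is exactly one solution there, and it is stable. By strict concavity on $y>0$, there are two more when $\hat\sigma<\hat\sigma_*=\max_{y>0}(\mathsf N(y)-\frac34)/y$, and the upper one is stable. These two merge at $\hat\sigma_*$, where $\psi''\ne0$ and $\partial_{\hat\sigma}\psi\ne0$. This is a nondegenerate fold with $\lambda_2=0$, and its outgoing orbits decrease to the lower fixed point.

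The fold and the stable branches over $\hat\sigma\ge\hat\sigma_*/2$ persist under small $C^3$ perturbations. By [8], outgoing orbits of the perturbed fold leave a fixed small disc. By the compactness argument above, they leave it near an outgoing orbit of the limit map, so they also converge to the lower branch. On both branches the density of $X$ near $\theta_0$ is of order $1/J_0$. Hence $\chi\ge c\gamma^2J_0$, which exceeds one when $J_0$ is large at fixed $\gamma$.

Finally, take $\hat\sigma=\hat\sigma_*/2$. If $\|G\|\le3$ and $|x'-F(x)|\le g$, then

$$\big|(x'-\theta_0)/J_0-(m(x)-\tfrac34+\hat\sigma\zeta)\big|\le4\gamma.$$

For small $\gamma$ and large $J_0$, w.h.p. $m(x')$ is therefore as close to $\psi(m(x))$ as we wish, uniformly in $x$ and $x'$. Choose disjoint closed intervals around the two stable fixed points that $\psi$ maps into their own interiors. The states with $m(x)$ in these intervals form the required trapping sets. All the conditions used persist under small changes of the parameters. ∎
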